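# Distance-2 Edge Coloring in the CONGEST Model: Hard to Verify, Easy to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong (or distance-2) edge coloring gives different colors to any two edges that share an endpoint or are joined by a third edge. In the CONGEST model, verifying such a coloring takes $\Omega(\Delta/\log n)$ rounds on $n$-node graphs of maximum degree $\Delta$. We show that computing one is much easier. For every fixed $\epsilon>0$, a randomized algorithm finds a strong edge coloring with $(2+\epsilon)\Delta^2$ colors in $O(\log n)$ rounds. A deterministic algorithm attains the greedy bound $2\Delta^2-2\Delta+1$ in $\operatorname{polylog} n$ rounds, and it uses only $1.61\Delta^2$ colors when $\Delta\ge C\log n$ for a large constant $C$. The deterministic result rests on a partition of the edges into induced subgraphs of polylogarithmic degree.

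## 1 Introduction

Two edges of a graph $G=(V,E)$ *conflict* if they have a common endpoint or if some edge joins them. A *strong edge coloring* assigns different colors to distinct conflicting edges, so that each color class is an induced matching. Equivalently, it is a distance-2 coloring of the line graph of $G$. If $G$ has maximum degree $\Delta$, the sequential greedy algorithm uses at most $2\Delta^2-2\Delta+1$ colors.

We work in the CONGEST model. The $n$ nodes of $G$ have distinct $O(\log n)$-bit identifiers and know $n$ and $\Delta$. In each synchronous round, a node performs unrestricted local computation and sends $O(\log n)$ bits over each incident edge. The LOCAL model is the same without the bound on message size. Both endpoints of an edge must output its color.

Halldórsson, Kuhn and Maus [10] showed that distance-2 coloring of the *nodes* takes polylogarithmic time in CONGEST, with $\Delta^2+1$ colors using randomness and with $(1+\epsilon)\Delta^2$ colors deterministically. The randomized time has since dropped to $\operatorname{poly}\log\log n$ [6, 7]. We ask whether the *edges* can also be colored at distance 2 in polylogarithmic time with the greedy number of colors. The answer is yes.

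Existing results lose a polynomial factor in either colors or time. Labeling each edge by the two colors of its endpoints in a distance-2 node coloring is fast, but uses $\Theta(\Delta^4)$ colors. The virtual graph algorithm of Flin, Halldórsson and Nolin [7] can be applied with about $2\Delta^2$ colors. The natural embedding of the conflict graph has congestion $\Theta(\Delta)$, however, and the resulting bound is $O(\Delta\log^4\log n)$ rounds. We know of no earlier polylogarithmic-time CONGEST algorithm with $O(\Delta^2)$ colors for general graphs.

**From nodes to edges.** Two nodes at distance 2 have a common neighbor that can compare their colors. Two conflicting edges need not have such a witness, and this makes verification expensive.

To see this, take an edge $ab$ of color $0$ and attach $\Delta-1$ leaves to each of $a$ and $b$. Let $X,Y\subseteq\{1,\dots,\Delta-1\}$. Color the $i$-th leaf edge at $a$ with $3i$ if $i\in X$, and with $3i+1$ otherwise. Color the $i$-th leaf edge at $b$ with $3i$ if $i\in Y$, and with $3i+2$ otherwise. The coloring is strong exactly when $X\cap Y=\emptyset$. By the lower bound for set disjointness [18], even randomized verification needs $\Omega(\Delta/\log n)$ rounds, and here $\Delta=n/2$.

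The same reduction is offered in [10] as evidence that distance-3 node coloring is hard; see also [8]. Our results show that this obstacle alone does not prevent fast coloring. An algorithm can choose its colors so that each link has only a few potential conflicts to examine.

**Why strong edge coloring?** Strong edge colorings model interference-free schedules for the links of a wireless network [3]. They are also the subject of the conjecture of Erdős and Nešetřil that $\frac54\Delta^2$ colors always suffice, which is the number needed by balanced blow-ups of the 5-cycle. For large $\Delta$, the existential constant was lowered from $2$ to $1.998$ by Molloy and Reed [16], and after further steps to $1.772$ [11] and $1.3332$ [21]. A recent preprint [22] proves the conjecture for $\Delta\ge1275$. Our concern is what the network can compute, and we claim no new existential bound.

### 1.1 Contributions

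Our first algorithm makes random color trials cheap. Colors are points of a projective plane, each node picks a line, and an edge tries the point where the lines of its endpoints meet.

**Theorem 1.1.** *For every fixed $\epsilon>0$, a randomized CONGEST algorithm computes a strong edge coloring with at most $(2+\epsilon)\Delta^2$ colors in $O(\log n)$ rounds, with high probability.*

Our main result is deterministic and, for large degrees, goes well below the greedy bound.

**Theorem 1.2.** *A deterministic CONGEST algorithm computes a strong edge coloring with at most $2\Delta^2-2\Delta+1$ colors in $\operatorname{polylog} n$ rounds. There is a constant $C$ such that it uses at most $1.61\Delta^2$ colors whenever $\Delta\ge C\log n$.*

The constant $C$ and the exponent of the logarithm are large, and we have not optimized them. The dependence of the running time on $\Delta$ is removed by the following decomposition.

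**Theorem 1.3.** *Let $n$ be sufficiently large and $\Delta\ge\log^9 n$. In $\operatorname{polylog} n$ rounds, a deterministic CONGEST algorithm finds induced subgraphs $G_1,\dots,G_r$ of $G$ such that every edge lies in exactly one of them. Their degrees are at most $d=\Theta(\log^3n)$, and $rd^2\le(1+o(1))\Delta^2$.*

Since the subgraphs are induced, strong edge colorings of them with disjoint palettes combine into one of $G$. Since they share no edge, they can be colored simultaneously. Thus, for $\Delta\ge\log^9n$, any algorithm that uses $c\Delta^2$ colors in $\operatorname{poly}(\Delta,\log n)$ rounds gives one that uses $(c+o(1))\Delta^2$ colors in $\operatorname{polylog} n$ rounds.

With unbounded messages, the decomposition turns any existential bound into an algorithm.

**Theorem 1.4.** *Suppose that every graph of sufficiently large maximum degree $d$ has a strong edge coloring with at most $cd^2$ colors. For every fixed $\epsilon>0$, sufficiently large $n$ and $\Delta\ge\log^9n$, a deterministic LOCAL algorithm finds one with at most $(c+\epsilon)\Delta^2$ colors in $\operatorname{polylog} n$ rounds.*

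By [22] one may take $c=5/4$, which is best possible. None of our proofs depends on that preprint. We leave open whether $(\frac54+\epsilon)\Delta^2$ colors can be reached in polylogarithmic time in CONGEST.

Section 2 proves Theorem 1.1, and Section 3 proves the other three theorems. A derandomization lemma and two structural lemmas are proved in the appendices.

## 2 Randomized Algorithm

**Notation.** We write $N(v)$ for the set of neighbors of $v$. For edges $e=ab$ and $f=xy$, let $m(e,f)$ be the number of adjacent pairs in $\{a,b\}\times\{x,y\}$. Then $e$ and $f$ conflict exactly when $m(e,f)\ge1$. In particular, an edge conflicts with itself, and $m(e,e)=2$. Let $C(e)$ be the set of edges that conflict with $e$. We have
$$|C(e)|\le\sum_f m(e,f)=\sum_{u\in N(a)}\deg u+\sum_{u\in N(b)}\deg u\le2\Delta^2. \tag{1}$$
A matching has at most $2\Delta$ edges in $C(e)$. For a function $w$ on edges, $w(S)$ denotes $\sum_{e\in S}w(e)$. Logarithms are binary unless a base is given. *With high probability* means with probability $1-n^{-c}$ for any desired constant $c$.

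### 2.1 Overview: Colors Where Lines Meet

When the edges at a node $b$ try colors, $b$ must find out which of these colors occur at each neighbor $a$. For unstructured colors this is a set intersection problem of size $\Delta$.

In our algorithm, all colors tried at $b$ in one trial lie on one line. After $t$ trials, all colors ever tried at $a$ lie on $t$ lines. Distinct lines meet in one point, so the link $ab$ normally has only $t$ colors to examine. Both endpoints know which colors these are, and $t$ bits suffice.

Lines and polynomials over finite fields are a familiar source of small intersections in distributed coloring [2, 14]. Here they serve to limit communication.

### 2.2 Algorithm Description

Assume $\epsilon\le1$. If $\Delta$ is bounded by a constant depending on $\epsilon$, we simulate the standard $O(\log n)$-round coloring algorithm [12] on the conflict graph with constant overhead. Otherwise, the prime number theorem provides a prime $q\ge5$ with
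$$(2+\epsilon/2)\Delta^2\le q^2,\qquad Q:=q^2+q+1\le(2+\epsilon)\Delta^2 .$$
The colors are the $Q$ points of the projective plane of order $q$. This plane has $Q$ lines, each line has $q+1$ points, and each point is on $q+1$ lines.

Let $\tau$ be a sufficiently large multiple of $\epsilon^{-1}\log n$. We say that $\Delta$ is *large* if $\Delta\ge20\tau/\epsilon$.

> **Algorithm LineTrials.** For $t=1,\dots,\tau$:
>
> 1. Each node $v$ picks a uniformly random line $L_t(v)$ and sends it to its neighbors.
> 2. If $\Delta$ is large and $L_t(v)=L_s(u)$ for some $u\in N(v)$ and $s\le t$, then $v$ announces that it is *idle* in this trial.
> 3. Each uncolored edge becomes *active* independently with probability $1/5$.
> 4. An active edge $uv$ *tries* the point $L_t(u)\cap L_t(v)$, provided that the two lines differ and neither endpoint is idle.
> 5. The edge keeps this color unless another conflicting edge holds or tries it.

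**Implementation.** Only Step 5 needs explanation. Each node $a$, idle or not, tells each non-idle neighbor $b$ which points of $L_t(b)$ are held or tried by edges at $a$ other than $ab$.

If $\Delta$ is large, these points are among the single points $L_s(a)\cap L_t(b)$ for $s\le t$, so $a$ sends $t\le\tau$ bits. Otherwise, $a$ sends one bit for each of the $q+1=O(\log n)$ points of $L_t(b)$.

Node $b$ also knows the colors on its own edges. For each of them, it can therefore decide whether the tried color occurs on another edge with an endpoint in $N(b)$. The two endpoints of the edge then exchange their verdicts. A trial takes $O(1)$ rounds.

### 2.3 Correctness

Step 5 keeps the partial coloring strong, so it remains to show progress.

**Lemma 2.1.** *Whatever happened in earlier trials, an uncolored edge is colored in the current trial with probability at least $\epsilon/100$.*

*Proof.* Let the edge be $e=uv$. With probability $1-1/Q$ the lines of $u$ and $v$ differ, and their intersection $x$ is then a uniform point. By (1), the probability that no edge of $C(e)$ holds $x$ is at least $1-2\Delta^2/Q\ge\epsilon/5$.

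Fix the two lines. Every other node picks a line through $x$ with probability $(q+1)/Q\le1/q$. At most $2\Delta$ edges share an endpoint with $e$. So the expected number of active edges in $C(e)\setminus\{e\}$ whose two lines both contain $x$ is at most
$$\frac15\left(\frac{2\Delta}{q}+\frac{2\Delta^2}{q^2}\right)\le\frac{\sqrt2+1}{5}<0.483 .$$
Since $Q\ge31$, we have $(1-1/Q)\cdot0.517\ge1/2$. Hence, with probability at least $\epsilon/10$, the point $x$ is defined and no other edge of $C(e)$ holds or tries it.

If $\Delta$ is large, one of $u,v$ is idle with probability at most $2\Delta\tau/Q\le\epsilon/20$. Otherwise no node is idle. Independently of all these events, $e$ is active with probability $1/5$. It is therefore colored with probability at least $\frac15(\frac{\epsilon}{10}-\frac{\epsilon}{20})$. ∎

An edge is still uncolored after all trials with probability at most $\exp(-\epsilon\tau/100)$. A union bound over the edges proves Theorem 1.1.

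## 3 Deterministic Strong Edge Coloring

**Reducing the degree.** The local refinement splitting of [10] divides the nodes into parts so that each node has few neighbors in each part. One could try to color the edges between each pair of parts separately. But an edge inside a part then carries conflicts for every pair involving that part, and it becomes congested. We instead label the nodes by points of an affine plane, with different labels on adjacent nodes, and form one subgraph per line.

**Saving colors.** Once the degree is polylogarithmic, we can afford to build the color classes one at a time. By (1), an edge $e$ can be blocked twice over in at most $\Delta^2$ classes. We arrange that, whenever $e$ is blocked only once, it has a fair share of the opportunity to replace its blocker. Almost all edges are then colored before they have been singly blocked $1.22\Delta^2$ times. A single block uses only half as much of the budget in (1) as a double block, so about $\Delta^2+0.61\Delta^2$ classes suffice.

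### 3.1 Splitting into Induced Subgraphs

We use the following form of the derandomization method of [10]. It is proved in Appendix A.

**Lemma 3.1.** *Suppose each node $u$ must choose a string $\sigma_u\in\{0,1\}^s$, where $s=O(\log n)$. Each node $v$ knows at most $n^3$ sums of the form $\sum_{u\in N(v)}g_u(\sigma_u)$, where the functions $g_u$ take values in $[0,1]$. In $\operatorname{polylog} n$ deterministic CONGEST rounds, the strings can be chosen so that each sum is at most*
$$\mu+O\big(\sqrt{\mu\log n}+\log n\big),$$
*where $\mu$ is its expectation under uniformly random strings.*

*Proof of Theorem 1.3.* Choose powers of two $q$ and $P$ with
$$\bar d:=\Delta/q\in[\log^3n,\,2\log^3n),\qquad P\in[\log^2n,\,2\log^2n).$$
The affine plane $\mathbb F_q^2$ has $r=q^2+q$ lines of $q$ points each, and two distinct points lie on exactly one line. Fix a partition of the points into *cells* of size $P$. The number of cells is $q^2/P\ge\Delta^2/(8\log^8n)\ge\Delta$.

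First, each node $u$ chooses a cell $\Gamma(u)$, using Lemma 3.1. Node $v$ has two kinds of sums:

- For each cell, the number of neighbors choosing it. Its expectation is at most $1$.
- For each line $\ell$, the sum $\sum_{u\in N(v)}|\Gamma(u)\cap\ell|/P$. Its expectation is at most $\bar d$.

Consequently, each node has at most $J=O(\log n)$ neighbors in its own cell, and for all $v$ and $\ell$,
$$\sum_{u\in N(v)}\frac{|\Gamma(u)\cap\ell|}{P}\le(1+o(1))\bar d. \tag{2}$$
The edges whose endpoints chose the same cell form a graph of degree at most $J$. Properly color its nodes with $J+1$ colors in $O(J^2+\log^*n)$ rounds [14].

Next, the nodes choose labels in $J+1$ stages, one for each of these colors. In its stage, $u$ forms the list of points of $\Gamma(u)$ not yet taken by a neighbor, and announces the list to its neighbors. The list has at least $P-J$ points. Map the strings of length $3\lceil\log n\rceil$ to the list as evenly as possible, so that each point has probability at most $(1+o(1))/P$. Choose the labels by Lemma 3.1, where $v$ counts, for each line $\ell$, the neighbors that pick a label on $\ell$ in this stage.

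Adjacent nodes get different labels. Either their cells differ, or their stages differ and the later node avoids the label of the earlier one.

Fix $v$ and $\ell$, and let $\mu_i$ be the expectation of the count in stage $i$. By (2), $\sum_i\mu_i\le(1+o(1))\bar d$. By Cauchy–Schwarz, the number of neighbors of $v$ with a label on $\ell$ is at most
$$\sum_i\Big(\mu_i+O\big(\sqrt{\mu_i\log n}+\log n\big)\Big)\le(1+o(1))\bar d+O\Big(\sqrt{J\bar d\log n}+J\log n\Big).$$
This is at most an integer $d=(1+o(1))\bar d$ that depends only on $n$ and $\Delta$.

Let $G_\ell$ be the subgraph induced by the nodes with labels on $\ell$. Its degrees are at most $d$. Each edge lies in exactly one $G_\ell$, namely that of the line through the labels of its endpoints. Finally, $rd^2=(1+o(1))\Delta^2$. ∎

### 3.2 Properties of Strong Cliques

Sections 3.2–3.5 prove the following statement. In it, $\Delta$ and $n$ need only be known upper bounds on the degree and the number of nodes.

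**Proposition 3.2.** *There is a constant $C_0$ such that, if $C_0\log n\le\Delta\le n$, a deterministic CONGEST algorithm finds a strong edge coloring with at most $1.609\Delta^2$ colors in $\Delta^{O(1)}$ rounds.*

By increasing $C_0$, we may assume that $\Delta$ exceeds any given constant. Put
$$\beta=1.217,\qquad\delta=10^{-4},\qquad\alpha=(\beta+3\delta)\Delta^2 .$$

A *strong clique* is a set of pairwise conflicting edges. For $f=xy$, let
$$B(f)=\{e: m(e,f)=1\}.$$
Every edge of $B(f)$ has exactly one endpoint in $N(x)\cup N(y)$, so $B(f)$ forms a bipartite graph. The next two lemmas are proved in Appendix B.

**Lemma 3.3.** *In any graph with degrees at most $D$, a strong clique whose edges form a bipartite graph has at most $\beta D^2$ edges.*

**Lemma 3.4.** *For large $\Delta$ and every edge $f$, there is a family of $\Delta^{O(1)}$ subsets of $B(f)$, each of size at most $(\beta+\delta)\Delta^2$, such that every strong clique in $B(f)$ lies in one of them. The family is determined by a constant-radius neighborhood of $f$.*

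The *tests* of $f$ are these sets together with $C(f)$. Let $\mathcal T$ be the collection of the tests of all edges, with multiplicity. Then $|\mathcal T|=n^{O(1)}$. Each test has at most $2\Delta^2$ edges and contains at most $2\Delta$ edges of any matching.

### 3.3 Algorithm Description

Given an induced matching $M$, define the *load* and the *credit* of an edge by
$$\operatorname{ld}_M(e)=\sum_{f\in M}m(e,f),\qquad\operatorname{cr}_M(e)=\max\{0,\,2-\operatorname{ld}_M(e)\}.$$
Edges of $M$ have credit $0$.

Each edge has a counter $h(e)$, initially $0$. An uncolored edge is *live* while $h(e)<(1-\delta)\alpha$, and *deferred* afterwards. The *mass* of an edge is
$$z(e)=\frac{\alpha}{\alpha-h(e)}\ \text{ if $e$ is uncolored},\qquad z(e)=0\ \text{ otherwise}.$$
Live edges have mass in $[1,1/\delta)$, and deferred edges have mass at least $1/\delta$. We will maintain the invariant
$$z(T)\le|T|+\delta\Delta^2\qquad\text{for all }T\in\mathcal T. \tag{3}$$

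We enforce it by multiplicative weights [1]. Let $\theta=\delta^4/(200\Delta)$ and
$$y_T=\exp\big(\theta(z(T)-|T|)\big),\qquad y(e)=\sum_{T\ni e}y_T,\qquad w(e)=y(e)z(e).$$
The color classes are supplied by the following lemma, proved in Section 3.5.

**Lemma 3.5.** *Let $F$ be the set of live edges. Suppose that (3) holds and that $|\log w(e)|=O(\Delta)$ on $F$. In $\Delta^{O(1)}$ rounds one can deterministically find an induced matching $M\subseteq F$ with*
$$\frac1\alpha\sum_{e\in F}w(e)z(e)\operatorname{cr}_M(e)\le w(M)+\frac{\delta^2\,w(F)}{20\Delta^2}. \tag{4}$$

> **Algorithm CreditColoring.**
>
> 1. Repeat $k=\lceil\Delta^2+\alpha/2\rceil$ times:
>    - Compute the weights $w$, and find $M$ by Lemma 3.5.
>    - Give the edges of $M$ a new color.
>    - Add $\operatorname{cr}_M(e)$ to $h(e)$ for every other live edge $e$.
> 2. Color the deferred edges greedily from a fresh palette.

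**Implementation.** A node can learn the topology, colors and counters within any constant distance in $\Delta^{O(1)}$ rounds. These determine the weights of its edges, so no real numbers are transmitted.

At the start we compute a *schedule*: a partition of $E$ into $\Delta^{O(1)}$ classes such that edges in the same class are at distance at least $20$. Simulating Linial's algorithm [14] does this in $\Delta^{O(1)}\log^*n$ rounds. Step 2 processes the schedule one class at a time. As $\log n\le\Delta$, the total time is $\Delta^{O(1)}$.

### 3.4 Correctness of CreditColoring

**Lemma 3.6.** *The hypotheses of Lemma 3.5 hold throughout Step 1, and (3) holds at its end.*

*Proof.* Let $\Phi=\sum_Ty_T$. We show by induction that after $j\le k$ iterations,
$$\Phi\le|\mathcal T|\,(1+\theta\delta/4)^j. \tag{5}$$
For $j=0$ there is equality.

We first check that (5) implies the hypotheses. We have $k\le2\Delta^2$. Also $|\mathcal T|=n^{O(1)}\le\exp(\theta\delta\Delta^2/2)$ if $C_0$ is large. So (5) gives $\Phi\le\exp(\theta\delta\Delta^2)$, which implies (3). Since $e$ belongs to the test $C(e)$, we also have $\exp(-2\theta\Delta^2)\le y(e)\le\Phi$. Hence $|\log w(e)|=O(\Delta)$ on live edges.

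Consider the next iteration, and use primes for the new values. For $e\in F\setminus M$ we have $z'(e)\le2/\delta$ and
$$z'(e)-z(e)=\frac{\operatorname{cr}_M(e)\,z(e)z'(e)}{\alpha}=\frac{\operatorname{cr}_M(e)\,z(e)^2}{\alpha}+O(\Delta^{-4}). \tag{6}$$
Let $g_T$ be the total increase in mass on $T\setminus M$, and let $r_T=z(T\cap M)$. Then
$$z'(T)-z(T)=g_T-r_T,\qquad 0\le g_T\le8/\delta^2,\qquad 0\le r_T\le2\Delta/\delta .$$
In particular, $\theta r_T\le\lambda:=\delta^3/100$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
$$\begin{aligned}
y'_T/y_T&\le1+\theta(g_T-r_T)+\theta^2g_T^2+\theta\lambda r_T\\
&=1+\theta(1-\lambda)(g_T-r_T)+\theta(\lambda g_T+\theta g_T^2)\\
&\le1+\theta(1-\lambda)(g_T-r_T)+\theta\delta/10 .
\end{aligned}$$
The last step uses $\lambda g_T\le0.08\delta$ and $\theta g_T^2=O(1/\Delta)$.

Tests have size at most $2\Delta^2$, so $\sum_ey(e)\le2\Delta^2\Phi$ and $w(F)\le2\Delta^2\Phi/\delta$. Exchanging the order of summation and applying (6) and (4),
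$$\begin{aligned}
\sum_Ty_T(g_T-r_T)&\le\frac1\alpha\sum_{e\in F}w(e)z(e)\operatorname{cr}_M(e)-w(M)+O(\Delta^{-2})\Phi\\
&\le\big(\delta/10+O(\Delta^{-2})\big)\Phi .
\end{aligned}$$
Therefore $\Phi'\le(1+\theta\delta/4)\Phi$, which completes the induction. ∎

*Proof of Proposition 3.2.* In each iteration, the load and the credit of a live edge add up to at least $2$. The color classes are disjoint, so by (1) its loads over all iterations sum to at most $2\Delta^2$. An edge that is still live after Step 1 would thus satisfy
$$2k\le2\Delta^2+h(e)<2\Delta^2+\alpha,$$
contrary to the choice of $k$. So every edge is colored or deferred.

By (3), $z(C(e))\le3\Delta^2$ for every $e$. Each deferred edge has mass at least $1/\delta$, so $C(e)$ contains at most $3\delta\Delta^2$ of them, counting $e$ itself if it is deferred. Step 2 uses no more than this many colors. The total is at most
$$k+3\delta\Delta^2\le1.60895\Delta^2+1\le1.609\Delta^2 .\qquad∎$$

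*Proof of Theorem 1.2.* Take $C\ge C_0$ sufficiently large. If $\Delta<C\log n$, color greedily along a schedule. This uses $2\Delta^2-2\Delta+1$ colors and $\operatorname{polylog}n$ rounds.

Otherwise both $\Delta$ and $n$ are large. If $\Delta<\log^9n$, apply Proposition 3.2 to $G$. If $\Delta\ge\log^9n$, apply it in parallel to the subgraphs of Theorem 1.3, with degree bound $d$ and disjoint palettes. This uses at most $1.609\,rd^2\le1.61\Delta^2$ colors. In both cases the time is $\operatorname{polylog}n$, and $1.61\Delta^2\le2\Delta^2-2\Delta+1$. ∎

### 3.5 Support Function: Finding a Color Class

The combinatorial idea comes from the proof of the fractional version of Reed's conjecture [17]. If an independent set cannot be enlarged by exchanging one element for two, then the vertices blocked only by a given element form a clique. We find a matching that has this property up to a small weighted error. To coordinate the search we use network decomposition.

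**Theorem 3.7** (Rozhoň and Ghaffari [19]). *For any $\rho\ge1$, a deterministic CONGEST algorithm partitions $V$ into clusters, arranged in $O(\log n)$ classes, in $\operatorname{poly}(\rho,\log n)$ rounds. Distinct clusters of one class are at distance greater than $\rho$. Each cluster is contained in an associated rooted tree of depth $\operatorname{poly}(\rho,\log n)$, and each edge lies in at most $\operatorname{poly}(\rho,\log n)$ of these trees.*

*Proof of Lemma 3.5.* Let $\eta=\delta^3/400$. Define
$$\operatorname{rank}(e)=\lfloor\log_{1+\delta/2}w(e)\rfloor,\qquad\hat w(e)=(1+\delta/2)^{\operatorname{rank}(e)} .$$
There are $O(\Delta)$ possible ranks. A root can therefore learn a sum of $\hat w$-values exactly, by counting the edges of each rank. We will declare four sets of edges *exceptional*, each of $\hat w$-weight at most $\eta\hat w(F)$.

*Step 1: regions of small diameter.* Since $\hat w(F)/\min_F\hat w\le\exp(O(\Delta))$, there is a known integer $I=O(\Delta)$ for which $(1+\eta)^I$ exceeds this ratio. Apply Theorem 3.7 with $\rho=4I+10$ and process the classes in order. Initially all edges of $F$ are unprocessed.

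For a cluster of the current class, let $F_i$ be the set of unprocessed edges with an endpoint within distance $2i$ of the cluster. Every unprocessed edge that conflicts with an edge of $F_i$ lies in $F_{i+1}$. If $F_0$ is empty, do nothing. Otherwise there is an $i\le I$ with
$$\hat w(F_{i+1})\le(1+\eta)\hat w(F_i).$$
Make $F_i$ a *region*, declare $F_{i+1}\setminus F_i$ exceptional, and mark all of $F_{i+1}$ processed. The root finds $i$ using its tree, extended by a breadth-first search from the cluster.

By the choice of $\rho$, clusters of the same class do not interfere. In the end every edge of $F$ is processed, and edges of different regions do not conflict. The exceptional weight is at most $\eta\hat w(F)$.

*Step 2: groups of similar weight.* The *level* of $e$ is $\lfloor\log_{\Delta^3}\hat w(e)\rfloor$. Let $R=\lceil1/\eta\rceil$. In each region, find the residue class of levels modulo $R$ that has the least weight, and declare its edges exceptional. This costs at most $\eta\hat w(F)$.

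The other levels form *bands* of $R-1$ consecutive levels. Weights in different bands of a region differ by a factor of at least $\Delta^3$. Declare exceptional every edge of a band that conflicts with an edge of a higher band of its region. By (1), this costs at most $2\Delta^2\Delta^{-3}\hat w(F)\le\eta\hat w(F)$.

A *group* consists of the remaining edges of one band in one region. Edges of different groups do not conflict, and each region has $O(\Delta)$ groups. Within a group, $\hat w$ varies by a factor of at most $\Delta^{3R}$, and the ranks lie in an interval of $H=O(\log\Delta)$ integers.

*Step 3: local search.* Start with $M=\emptyset$, and treat each group $U$ as follows. For $f\in M\cap U$, let
$$P(f)=\{e\in U\cap B(f):\operatorname{ld}_M(e)=1\}.$$
An edge of $P(f)$ conflicts with no edge of $M$ other than $f$. So each of the following *moves* keeps $M$ an induced matching:

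- (a) Add an edge of $U$ that has load $0$.
- (b) Replace $f$ by two non-conflicting edges of $P(f)$.
- (c) Replace $f$ by an edge of $P(f)$ of higher rank.

Call an edge *unhappy* if some available move would insert it. While $U$ has more than $\eta\Delta^{-3R}|U|$ unhappy edges, the root selects the schedule class that contains the most of them. Each unhappy edge of $U$ in that class then performs a move that inserts it. These edges are at distance at least $20$ from one another, so their moves do not interfere.

To bound the time, give each edge of $U$ a value in $\{H,\dots,2H-1\}$ by shifting its rank. Every move raises the total value of $M\cap U$ by at least $1$, and this total never exceeds $2H|U|$. Each repetition performs at least $|U|/\Delta^{O(1)}$ moves. The search thus ends after $\Delta^{O(1)}$ repetitions, each taking $\Delta^{O(1)}$ rounds.

At the end, the unhappy edges of $U$ have weight at most $\eta\hat w(U)$. Declare them exceptional.

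*Step 4: the inequality.* As $\hat w\le w\le2\hat w$, the exceptional edges have $w$-weight at most $8\eta\,w(F)$. Every live edge satisfies $z(e)\operatorname{cr}_M(e)/\alpha\le2/(\delta\Delta^2)$. So the exceptional edges contribute at most $\delta^2w(F)/(25\Delta^2)$ to the left side of (4).

Let $e$ be a non-exceptional edge with positive credit. By (a), its load is not $0$, so its load and its credit are both $1$. Different groups do not conflict, so $e\in P(f)$ for a unique $f\in M$.

Let $W_f$ be the set of non-exceptional edges of $P(f)$. By (b), it is a strong clique in $B(f)$. Lemma 3.4 and (3) give
$$z(W_f)\le(\beta+2\delta)\Delta^2\le\frac{\alpha}{1+\delta/2}.$$
By (c), every $e\in W_f$ has $w(e)\le(1+\delta/2)w(f)$. Hence $W_f$ contributes at most $w(f)$ to the left side of (4). Summing over $f\in M$ finishes the proof. ∎

### 3.6 Fewer Colors with Large Messages

*Proof of Theorem 1.4.* Every locally checkable problem with a polylogarithmic-time randomized LOCAL algorithm also has a polylogarithmic-time deterministic one [9, 19]. Strong edge colorings can be checked in $O(1)$ LOCAL rounds, so it suffices to give a randomized algorithm.

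We use the decomposition of Miller, Peng and Xu [15]. Given $p$, it partitions a graph in $O(p^{-1}\log n)$ rounds into connected clusters of diameter $O(p^{-1}\log n)$, with high probability. Each edge is cut with probability at most $p$.

Let $\eta=\min\{\epsilon,1\}/8$. Apply Theorem 1.3, and decompose each $G_i$ independently with $p=\eta/(2d)$. Call an edge of $G_i$ *exposed* if one of its endpoints is incident to a cut edge of $G_i$. This happens with probability at most $\eta$. Two conflicting edges of $G_i$ that are not exposed lie in the same cluster.

Each cluster gathers the subgraph it induces and colors it from a palette of $\lfloor cd^2\rfloor$ colors reserved for $G_i$. Such a coloring exists by hypothesis, since adding a disjoint star makes the maximum degree exactly $d$. Edges that are not exposed keep their colors. This uses at most $(c+o(1))\Delta^2$ colors.

The number of exposed edges at a node is a sum of independent variables in $[0,d]$, one for each $G_i$, with mean at most $\eta\Delta$. By the Chernoff bound it exceeds $2\eta\Delta$ with probability at most $\exp(-\eta\Delta/(3d))=n^{-\omega(1)}$. With high probability, every set $C(e)$ therefore contains at most $4\eta\Delta^2\le\epsilon\Delta^2/2$ exposed edges. We color the exposed edges with that many fresh colors by running the algorithm of [12] on their conflict graph. ∎

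## A Derandomization of Balanced Choices

We follow the method of [10, Appendix A], with the tail bound of Bellare and Rompel [4]. If $t\ge4$ is even and $X$ is a sum of $t$-wise independent variables in $[0,1]$ with $\mathbb E X=\mu$, then
$$\Pr\big[|X-\mu|\ge A\big]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$

*Proof of Lemma 3.1.* Let $t=4\lceil\log n\rceil+4$. Say that a sum *fails* if it exceeds $\mu+2\sqrt{t\mu+t^2}$, and let $Y_v$ be the number of failing sums of $v$.

Apply Theorem 3.7 with $\rho=2$. Give each cluster an independent seed of $O(\log^2n)$ bits. The seed describes a random polynomial of degree less than $t$ over a binary field whose elements are long enough to encode identifiers and strings. The string $\sigma_u$ consists of the first $s$ bits of the value of its cluster's polynomial at the identifier of $u$. The strings are uniform and $t$-wise independent. Each sum therefore fails with probability at most $8\cdot2^{-t}$, and $\sum_v\mathbb EY_v\le1/2$.

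We fix the seeds class by class and bit by bit. The neighbors of a node $v$ lie in at most one cluster of each class. So clusters of one class affect disjoint sets of the variables $Y_v$ and can work in parallel. Moreover, $Y_v$ depends on only $O(\log^3n)$ seed bits, so its conditional expectations can be written exactly with $O(\log^3n)$ bits.

Node $v$ can compute these expectations once its neighbors have reported their identifiers, their clusters and the seed bits fixed so far. To fix a bit, each node $v$ with a neighbor in the cluster sends to one such neighbor the conditional expectation of $Y_v$ for both values of the bit. These numbers are summed along the cluster's tree. The root chooses the value with the smaller sum and announces it.

The conditional expectation of $\sum_vY_v$ never increases. When all bits are fixed, it is an integer at most $1/2$, so no sum fails. There are $O(\log^3n)$ steps, each of $\operatorname{polylog}n$ rounds. ∎

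## B Deferred Proofs of Section 3.2

The first proof counts around a vertex of largest degree in the clique, as in [5, 20], and adds a discharging step.

*Proof of Lemma 3.3.* Let $K\neq\emptyset$ be the strong clique, with sides $X$ and $Y$. Let $tD$ be the maximum degree of $K$, attained without loss of generality at $v\in Y$. Every edge of $K$ meets the at most $2D$ neighbors of the endpoints of any fixed edge of $K$. Thus $|K|\le2tD^2$, and we may assume $t\ge0.6$.

Let $A\subseteq X$ be the set of the $tD$ neighbors of $v$ in $K$. Let $S$ be the set of edges of $K$ with no endpoint in $N(v)$. Let $K'$ consist of $S$ and the edges of $K$ that meet $A$. Every other edge of $K$ meets $N(v)\setminus A$, so
$$|K\setminus K'|\le t(1-t)D^2 .$$

Put $a(u)=|N(u)\cap A|/D$, and give each vertex $u$ the charge $a(u)D$. The total charge is at most $tD^2$. An edge $xy\in S$ conflicts with every edge from $v$ to $A$, and neither $x$ nor $y$ is adjacent to $v$. Hence $A\subseteq N(x)\cup N(y)$, and
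$$a(x)+a(y)\ge t .$$
A vertex $x\in X$ has at most $(1-a(x))D$ edges in $S$. If it has any, it divides its charge equally among their endpoints in $Y$. Each of them receives at least $a(x)/(1-a(x))$.

Let $\kappa=0.172$. We claim that a vertex $y\in Y$ with $cD$ edges in $K'$ ends with charge at least $(1-\kappa/t)\,cD$. This is clear if $c\le a(y)$. Otherwise put $b=t-a(y)$ and $s=c-a(y)$, so that $0<s\le b$. Then $y$ has at least $sD$ edges in $S$, and their other endpoints satisfy $b\le a(x)<1$. Its final charge is at least
$$\Big(a(y)+\frac{sb}{1-b}\Big)D=\Big(1-\frac sc\cdot\frac{1-2b}{1-b}\Big)cD .$$
If $b\ge1/2$, the claim follows at once. If $b<1/2$, it follows from
$$\frac sc=\frac{s}{t-b+s}\le\frac bt\qquad\text{and}\qquad\frac{b(1-2b)}{1-b}\le\kappa .$$
The last inequality holds because $2b^2-(1+\kappa)b+\kappa$ has negative discriminant.

Summing the claim over $Y$ gives $|K'|\le t^2D^2/(t-\kappa)$. Therefore
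$$\frac{|K|}{D^2}\le t(1-t)+\frac{t^2}{t-\kappa}=1+\kappa+\left(\frac{\kappa^2}{t-\kappa}-(1-t)^2\right).$$
For $t\ge0.83$, the term in parentheses is at most $\kappa^2/0.658<0.045$. For $0.6\le t\le0.83$, it is at most $\kappa^2/0.428-0.17^2<0.045$. Hence $|K|\le1.217D^2$. ∎

The second proof uses the container method of Kleitman and Winston [13]. The size of a container is bounded by passing to a random induced subgraph.

*Proof of Lemma 3.4.* Let $\delta'=\delta/10$, let $D$ be a sufficiently large constant, and let $\gamma=\delta'/D^2$. Call two edges *compatible* if they do not conflict. For $S\subseteq B(f)$, define:

- $U(S)$, the set of edges of $B(f)$ that conflict with every edge of $S$;
- $T(S)$, the set of edges of $U(S)$ that are compatible with fewer than $\gamma\Delta^2$ edges of $U(S)$.

Our family consists of the sets $T(S)$ with $|S|\le2/\gamma$. It has $\Delta^{O(1)}$ members and is determined locally.

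Let $W\subseteq B(f)$ be a strong clique. Start with $S=\emptyset$. While some edge of $W$ is compatible with at least $\gamma\Delta^2$ edges of $U(S)$, add it to $S$. Each addition removes at least $\gamma\Delta^2$ edges from $U(S)$, so there are at most $2/\gamma$ additions. We have $W\subseteq U(S)$ throughout, and so $W\subseteq T(S)$ at the end.

It remains to bound the size of any $T=T(S)$. Sample each vertex independently with probability $p=D/\Delta$. Let $G'$ be induced by the sampled vertices that have at most $(1+\delta')D$ sampled neighbors.

Suppose both endpoints of an edge are sampled. For each endpoint, the number of its other sampled neighbors has mean and variance at most $D$. For large $D$, Chebyshev's inequality shows that the edge lies in $G'$ with probability at least $1-\delta'$. So $G'$ contains at least $(1-\delta')p^2|T|$ edges of $T$ in expectation.

A compatible pair of edges has four distinct endpoints. The expected number of compatible pairs from $T$ in $G'$ is thus at most $\gamma\Delta^2|T|p^4=\delta'p^2|T|$. Remove one edge of each such pair from $T\cap E(G')$. Because $G'$ is induced, what remains is a strong clique of $G'$, and it is bipartite since it lies in $B(f)$. Lemma 3.3 gives
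$$(1-2\delta')\,p^2|T|\le\beta(1+\delta')^2D^2 ,$$
and hence $|T|\le(\beta+\delta)\Delta^2$. ∎
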